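# On the Topology of Highly Robust Efficient Sets of Uncertain Multiobjective Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dranichak and Wiecek showed that the highly robust efficient set of an uncertain multiobjective linear program can be disconnected, and that it is nonempty when the cone of improving directions is acute. We determine how much more can be said about its shape, for bounded feasible sets and finite objective-wise uncertainty. With $p$ objectives, the possible homotopy types are exactly those of compact polyhedra in $\mathbb{R}^{p-1}$. With $n\ge3$ variables, positive costs, and an acute cone, they are exactly those of nonempty compact polyhedra of dimension at most $n-3$ in $\mathbb{R}^{n-1}$. With $p\ge3$ objectives and an acute cone, the set is homotopy equivalent to a polyhedron of dimension at most $p-3$, and two scenarios suffice to attain this bound.

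*Keywords:* multiple objective programming, highly robust efficiency, objective-wise uncertainty, acute cones, homotopy type

## 1. Introduction

The efficient set of a multiobjective linear program (MOLP) over a polytope is contractible. Solutions that are efficient in every scenario of an uncertain MOLP (UMOLP) form an intersection of such sets. The shape of this intersection determines whether it can be explored by moving between adjacent faces, and it can rule out a deterministic linear reformulation. We ask which shapes are possible.

A *compact polyhedron* is a finite, possibly empty, union of polytopes. We write $\simeq$ for homotopy equivalence, $\leqq$ for the componentwise order, $\mathbf 1$ for the vector of ones, and $e_i$ for the unit vectors. "Piecewise linear" is abbreviated PL. The polar of a cone $D$ is $D^+=\{a: a\cdot d\ge0\text{ for all }d\in D\}$.

Let $X\subset\mathbb{R}^n$ be a nonempty polytope. We consider the UMOLP

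$$\Big\{\min_{x\in X}\ C(u)x\Big\}_{u\in U} \tag{1.1}$$

with $p\ge2$ objectives. Throughout, the uncertainty is *finite and objective-wise*: row $k$ of $C(u)$ ranges over a nonempty finite set $\mathcal C_k$, independently of the other rows. A translation of $X$ supplies the constraint $x\geqq0$ when it is wanted.

**Definition 1.1.** A point of $X$ is *highly robust efficient* (HRE) if it is Pareto efficient for $C(u)$ for every $u\in U$.

The closed *cone of improving directions* is

$$D=\bigcup_{u\in U}\{d:C(u)d\leqq0\}=\Big\{d:\min_{c\in\mathcal C_k}c\cdot d\le0,\ k=1,\dots,p\Big\}. \tag{1.2}$$

It is *acute* if some linear function is positive on $D\setminus\{0\}$. A *common improving direction* is a vector $d^0$ with $C(u)d^0<0$ for all $u$. One exists if all costs are positive. Conversely, if one exists, then all costs become positive in a basis of vectors near $-d^0$.

HRE solutions go back to Bitran (1980). Their relation to other robustness concepts is studied by Ide & Schöbel (2016), the complexity of recognizing them by Hladík (2012), and optimality conditions by Goberna et al. (2015) and Rahimi & Soleimani-damaneh (2025). On the topological side, Peleg (1972) and Luc (1985) prove contractibility theorems for deterministic convex problems, and Hladík (2017) treats connectedness of the set of points efficient in at least one scenario.

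The closest work is that of Dranichak & Wiecek (2019), whose manuscript numbering we use. Their Proposition 3.1 shows that the HRE set is a union of faces and may be disconnected. Their Theorem 3.16 shows that, when $D$ is acute, it contains the efficient set of a deterministic MOLP, called the *lower bound set*. To our knowledge, the possible homotopy types have not been determined, with or without acuteness.

We prove three results.

1. With $p$ objectives, the homotopy types of HRE sets are exactly those of compact polyhedra in $\mathbb{R}^{p-1}$. One coefficient taking two values produces all of them (Theorem 3.1).
2. With $n\ge3$ variables, positive costs, an acute cone, and any number of objectives, they are exactly those of nonempty compact polyhedra of dimension at most $n-3$ in $\mathbb{R}^{n-1}$ (Theorem 3.5).
3. With $p\ge3$ objectives, acuteness alone lowers the largest dimension needed, up to homotopy, from $p-2$ to exactly $p-3$ (Theorem 3.6).

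In the acute realizations of Theorems 3.5 and 3.6, the lower bound set is a single point.

Section 2 collects the topological and polyhedral tools, Section 3 proves the results, and Section 4 concludes.

## 2. Preliminary Results

We use standard facts about polytopes (Ziegler 1995) and PL topology (Rourke & Sanderson 1972).

### 2.1. On Collapses and Maps with Contractible Fibers

A cell of a polytopal complex is *free* if it is properly contained in exactly one cell. Deleting both cells is an *elementary collapse*, which preserves the homotopy type. A complex is *collapsible* if such steps reduce it to a vertex.

**Theorem 2.1.**

*(i) (A case of the main theorem of Smale 1957.) A PL surjection between compact polyhedra with contractible fibers is a homotopy equivalence.*

*(ii) (Chapter 3, Rourke & Sanderson 1972.) Let $E\subseteq L$ be finite subcomplexes of a linear triangulation of $\mathbb{R}^m$, and let $B$ be the second derived neighborhood of $E$. Then $B\cap L$ deformation retracts to $E$. If $E$ is a collapsible polyhedron, then $B$ is a PL ball.*

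The next lemma is standard, and we include its proof for completeness.

**Lemma 2.2.** *Let $P$ be a polytope of dimension $k$.*

*(i) If $k\ge2$, every proper subcomplex of $\partial P$ is homeomorphic to a compact polyhedron in $\mathbb{R}^{k-1}$ and collapses to dimension at most $k-2$.*

*(ii) If an open half-space contains a vertex of $P$, the faces of $P$ contained in it form a collapsible complex.*

*Proof.* (i) Take a Schlegel diagram based at a missing facet. As long as the subcomplex contains a facet, it contains one adjacent to a missing facet, and their common ridge is free.

(ii) We use induction on $k$, the case $k=0$ being trivial. Perturb the half-space $\{w\cdot x<\alpha\}$ so that $w$ takes distinct values on the vertices. If the complex has more than one vertex, let $v$ be its highest. The cells properly containing $v$ correspond to the faces of the vertex figure at $v$ that lie in $\{w\cdot x<w\cdot v\}$. These form a nonempty complex, which is collapsible by induction. The corresponding collapses leave a single edge at $v$, which we collapse from $v$. Now repeat. □

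For a polytope $Q\subset\mathbb{R}^m$ with $0$ in its interior, let $\Omega(Q)$ be the set of $s$ for which $\max_{g\in Q}g\cdot s$ is attained at two or more vertices.

**Lemma 2.3.** *Let $K\subset\mathbb{R}^m$ be a nonempty compact polyhedron of dimension at most $m-2$. There are a simplicial polytope $Q$ with $0$ in its interior and a compact polyhedron $K'\simeq K$ with $0\in K'\subseteq\Omega(Q)$.*

*Proof.* Translate $K$ so that $0\in K$. Then $K$ lies in finitely many linear hyperplanes $a_j^\perp$, and we may assume that the $a_j$ span $\mathbb{R}^m$. The zonotope $Q_0=\sum_j[-a_j,a_j]$ satisfies $K\subseteq\Omega(Q_0)$.

A small generic radial perturbation of the vertices of $Q_0$ gives a simplicial polytope $Q$. Radial projection identifies $\partial Q$ with a triangulation of $\partial Q_0$ without new vertices. For a simplex $\sigma$ of this triangulation, let $\bar\sigma$ be the smallest face of $Q_0$ containing it.

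Choose a vector $z_\sigma$ in the relative interior of the normal cone of each proper face $\sigma$ of $Q$, and likewise $z^0_F$ for each proper face $F$ of $Q_0$. For each of the two polytopes, the cones spanned by chains of faces triangulate $\mathbb{R}^m$. Setting $\psi(z_\sigma)=z^0_{\bar\sigma}$ and extending linearly on these cones defines a proper PL map $\psi:\mathbb{R}^m\to\mathbb{R}^m$ with $\psi^{-1}(0)=\{0\}$.

The set $\Omega$ is the union of the cones whose chains contain no vertex. Since $\sigma$ is a vertex exactly when $\bar\sigma$ is, we have $\psi^{-1}(\Omega(Q_0))=\Omega(Q)$. By Theorem 2.1(i), the set $K'=\psi^{-1}(K)$ has the required properties once we show that all fibers of $\psi$ are contractible.

Let $F$ be a proper face of $Q_0$, and let $\tau$ be either empty or a simplex in the boundary of $F$. Let $A(F,\tau)$ be the order complex of $\{\sigma:\bar\sigma=F,\ \sigma\supseteq\tau\}$. This family is closed upward in the triangulation of $F$, so $A(F,\tau)$ is a deformation retract of the union $V$ of its open simplices. If $\tau$ is empty, then $V$ is the relative interior of $F$. Otherwise, $V$ is invariant under shrinking toward a relative interior point of $\tau$, and near that point it agrees with the relative interior of $F$. In either case, every compact subset of $V$ deforms within $V$ into a convex subset. Hence $A(F,\tau)$ is contractible.

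Now let $s=\sum_{j=0}^kt_jz^0_{F_j}$ with $t_j>0$ and $F_0\subsetneq\dots\subsetneq F_k$. The fiber over $s$ consists of the tuples $(\xi_0,\dots,\xi_k)$, with $\xi_j\in A(F_j,\emptyset)$, whose supports together form a chain. For $k=0$ it is contractible. For $k>0$, forgetting $\xi_k$ is a PL surjection onto the corresponding space for $F_0,\dots,F_{k-1}$. Its fibers are the complexes $A(F_k,\tau)$, where $\tau$ is the largest simplex in the support of $\xi_{k-1}$. Induction and Theorem 2.1(i) finish the proof. □

### 2.2. On Efficiency with Respect to an Acute Cone

A direction $d$ is *feasible* at a point $x$ of a convex polyhedron $Y$ if $x+td\in Y$ for some $t>0$. For a cone $D$, put

$$H(Y,D)=\{x\in Y:\text{no }d\in D\setminus\{0\}\text{ is feasible at }x\}.$$

These are cone extreme points in the sense of Yu (1974). The feasible directions are constant on the relative interior of a face and become fewer on its subfaces. Thus $H(Y,D)$ is a union of faces.

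The lower bound set of Dranichak & Wiecek (2019) is the efficient set for a matrix $\widetilde C$ with $\{d:\widetilde Cd\leqq0\}=\operatorname{conv}D$. In our notation it is $H(X,\operatorname{conv}D)$.

**Proposition 2.4.** *Let the cone $D$ in (1.2) be acute.*

*(i) We have $n\le p$, and the HRE set is $H(X,D)$.*

*(ii) If $P\subseteq D$ is a polyhedral convex cone with $D+P\subseteq D$, then $H(X-P,D)=H(X,D)$.*

*(iii) The lower bound set is nonempty and collapsible.*

*Proof.* (i) Since $D$ contains no line, every $C(u)$ is injective. Hence a nonzero $d$ with $C(u)d\leqq0$ strictly improves some objective.

(ii) At a point $x-q$ with $x\in X$ and $0\ne q\in P$, the direction $q\in D$ is feasible. If $x\in X$ and $x+d\in X-P$ with $0\ne d\in D$, then $x+d+q\in X$ for some $q\in P$. Here $d+q\in D$, and $d+q\neq0$ by acuteness. These two observations and $X\subseteq X-P$ give the equality.

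(iii) Put $P=\operatorname{conv}D$ and $Y=X-P$. The argument for (ii) gives $H(X,P)=H(Y,P)$. A direction $d\in P\setminus\{0\}$ is feasible at $x\in Y$ exactly when $-d$ is a recession direction of the smallest face containing $x$. So $H(Y,P)$ is the union of the bounded faces of $Y$. Choose $w$ negative on $P\setminus\{0\}$ and $\alpha>\max_{x\in X}w\cdot x$. Apply Lemma 2.2(ii) to the polytope $Y\cap\{w\cdot x\le\alpha\}$ and the half-space $\{w\cdot x<\alpha\}$. □

## 3. Regarding the Topology of the HRE Set

We first treat arbitrary problems. We then prove an obstruction for acute problems, and finally construct examples that show it to be sharp.

### 3.1. Characterization without Acuteness

**Theorem 3.1.** *Let $p\ge2$.*

*(i) The HRE set of every UMOLP with $p$ objectives is homotopy equivalent to a compact polyhedron in $\mathbb{R}^{p-1}$.*

*(ii) Every compact polyhedron $K\subset\mathbb{R}^{p-1}$ is homeomorphic to the HRE set of a UMOLP with $p$ objectives, $p+1$ variables, and two scenarios that differ in one coefficient.*

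*Proof.* (i) Fix $u^0\in U$, and map each HRE point $x$ to the class of $C(u^0)x$ in $\mathbb{R}^p/\mathbb{R}\mathbf1\cong\mathbb{R}^{p-1}$. Suppose that two HRE points $x,x'$ have the same image. Neither dominates the other, so $C(u^0)x=C(u^0)x'$.

If $C(u)x=C(u)x'$ and $C(u')$ differs from $C(u)$ in one row, then $C(u')x$ and $C(u')x'$ differ in at most one component. Both points are efficient for $u'$, so these vectors are equal. Changing one row at a time gives $C(u)x=C(u)x'$ for all $u\in U$. Hence the whole segment $[x,x']$ is HRE.

Our linear map therefore has convex fibers on the HRE set, which is a union of faces. Theorem 2.1(i) applies.

(ii) If $K\neq\emptyset$, write $K$ as a union of polytopes, and let $\rho_j$ be the $\ell_\infty$-distance to the $j$-th of them. Put

$$\rho=\min_j\rho_j,\qquad f(t)=\max_j\sum_{i\ne j}\rho_i(t)-M\,\mathbf1\cdot t.$$

The zero set of $\rho$ is $K$. Both $f$ and $f+\rho=\sum_j\rho_j-M\,\mathbf1\cdot t$ are convex and PL. For large $M$, the function $f$ is strictly decreasing in each variable. If $K=\emptyset$, take $\rho=1$ and $f(t)=-\mathbf1\cdot t$.

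Choose a cube $I\supseteq K$ and $M'\ge\max_I(f+\rho)$. Consider the polytope

$$X=\{(t,y,z):\ t\in I,\ \ f(t)+\rho(t)\le y\le M',\ \ f(t)+|z|\le y\}$$

with objectives $t_1,\dots,t_{p-1}$ and $y+uz$, where $u\in\{-1,1\}$.

For fixed $t$, the minimum of $y+uz$ is $f(t)$, attained at $y=f(t)+\rho(t)$ and $z=-u\rho(t)$. Since $f$ is strictly decreasing, a feasible point is efficient for $u$ exactly when $y+uz=f(t)$. This holds for both signs exactly when $z=0$ and $y=f(t)$, and such a point is feasible exactly when $\rho(t)=0$. The HRE set is thus $\{(t,f(t),0):t\in K\}$. □

### 3.2. An Obstruction under Acuteness

The next proof removes, by collapses, every HRE face of dimension $n-2$ that lies outside the lower bound set.

**Theorem 3.2.** *Let $n\ge3$. If $D$ is acute and there is a common improving direction, then the HRE set is homotopy equivalent to a nonempty compact polyhedron of dimension at most $n-3$ in $\mathbb{R}^{n-1}$.*

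*Proof.* **Step 1: Passing to an epigraph.** Choose coordinates $(s,y)\in\mathbb{R}^{n-1}\times\mathbb{R}$ in which the common improving direction is $d^0=(0,-1)$. The cone $P=\bigcap_u\{d:C(u)d\leqq0\}$ is pointed, has $d^0$ in its interior, and satisfies $D+P\subseteq D$. Hence $Y=X-P$ is the epigraph of a convex PL function $f:\mathbb{R}^{n-1}\to\mathbb{R}$.

By Proposition 2.4 and the argument for its part (ii), the HRE set and the lower bound set are

$$H=H(Y,D)\qquad\text{and}\qquad E=H(Y,\operatorname{conv}D).$$

Both are complexes of bounded faces of $Y$. We identify the proper faces of $Y$ with their projections to $\mathbb{R}^{n-1}$.

For such a face $G$, let $G^*$ be the subdifferential of $f$ on its relative interior. The faces of the polytope $G^*$ correspond, with inclusions reversed, to the proper faces of $Y$ containing $G$. For $d=(\tau,\eta)$, define the affine function $\ell_d(g)=g\cdot\tau-\eta$. Then

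$$d\text{ is feasible on the relative interior of }G\iff \ell_d\le0\text{ on }G^*. \tag{3.1}$$

If $G$ is a facet, then $G^*$ is a point. Positivity of $\ell_d$ at that point passes from $D\setminus\{0\}$ to its convex hull. So every facet in $H$ lies in $E$.

**Step 2: Choosing a ridge.** Let $L$ be any subcomplex with $E\subseteq L\subseteq H$ that contains a ridge $R_0$ of $Y$ not in $E$. We show that $L$ admits an elementary collapse that removes a ridge and leaves $E$ intact.

Map each $d$ to the pair of values of $\ell_d$ at the endpoints of the segment $R_0^*$. By (3.1), the convex hull of the images of finitely many vectors of $D\setminus\{0\}$ meets the nonpositive quadrant. Moving within this hull in the direction $(-1,-1)$, we find that a segment between two of the images also meets the quadrant. Thus there are $d,d'\in D\setminus\{0\}$ such that a convex combination of $\ell=\ell_d$ and $\ell'=\ell_{d'}$ is nonpositive on $R_0^*$.

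Fix $d$ and $d'$. Call a ridge $R$ in $H$ *marked* if some convex combination of $\ell$ and $\ell'$ is nonpositive on $R^*$. In that case, one of $\ell,\ell'$ is nonpositive at each endpoint of $R^*$. Neither is nonpositive at both endpoints, because $R$ lies in $H$. So we can write $R^*=[g_1,g_2]$ with

$$\ell(g_1)\le0<\ell'(g_1),\qquad \ell'(g_2)\le0<\ell(g_2). \tag{3.2}$$

Hence $\ell$ and $\ell'$ agree at exactly one point of $R^*$, which is in its relative interior. Their common value $\mu(R)$ there is at most $0$.

Let $R$ be a marked ridge in $L$ with $\mu(R)$ smallest.

**Step 3: Finding a free face.** By (3.2), $\ell$ increases and $\ell'$ decreases along $R^*$. So for some convex combination $\lambda=(\tau,\eta)$ of $d$ and $d'$, the function $\ell_\lambda$ is constant on $R^*$, with value $\mu(R)$.

Acuteness gives $\lambda\ne0$. It also gives $\tau\ne0$: otherwise $\eta=-\mu(R)\ge0$, and $\lambda\in\operatorname{conv}D$ would be a positive multiple of $-d^0$.

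Since $\tau\perp g_1-g_2$, the vector $\tau$ is parallel to $R$. As $R$ is bounded, it has a facet $G$ such that, for $s'$ in the relative interior of $G$ and small $t>0$, the point $s=s'+t\tau$ is in the relative interior of $R$. Every $g\in G^*=\partial f(s')$ satisfies

$$t\,g\cdot\tau\le f(s)-f(s')=t\,g_1\cdot\tau,$$

and equality forces $g\in\partial f(s)=R^*$. Therefore

$$\ell_\lambda\le\mu(R)\le0\ \text{ on the polygon }G^*,\qquad \ell_\lambda<\mu(R)\ \text{ on }G^*\setminus R^*.$$

This has three consequences.

- By (3.1), $G$ is not in $E$, and hence neither is $R$.
- At each vertex of $G^*$, one of $\ell,\ell'$ is nonpositive. So no facet of $Y$ containing $G$ is in $H$.
- Any other ridge $R'$ in $H$ containing $G$ is marked, and $\mu(R')<\mu(R)$. So $R'$ is not in $L$.

Thus $G$ is free in $L$, and we may delete $G$ and $R$.

**Step 4: Shrinking the lower bound set.** Repeating Steps 2 and 3 collapses $H$ to a complex $L\supseteq E$ whose cells outside $E$ have dimension at most $n-3$.

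Triangulate $\mathbb{R}^{n-1}$ with $E$ and $L$ as subcomplexes, and let $B$ be the second derived neighborhood of $E$. By Proposition 2.4(iii) and Theorem 2.1(ii), $B$ is a PL ball and $B\cap L$ is contractible. The boundary of $B$ meets only simplices not in $E$, each in codimension one. Hence $\dim(L\cap\partial B)\le n-4$.

View $B$ as a cone over $\partial B$, and replace $L\cap B$ by the subcone over $L\cap\partial B$. If the latter set is empty, use the apex alone. The result is a nonempty compact polyhedron of dimension at most $n-3$ in $\mathbb{R}^{n-1}$. Both it and $L$ are homotopy equivalent to $L/(L\cap B)$. □

The common improving direction cannot be omitted from this theorem.

**Example 3.3.** Let $X=\{x\in\mathbb{R}^3:2|x_1|+|x_2|+|x_3|\le1\}$. Take the objectives $x_2$, $-x_2$, $x_3+x_1$, $x_3-x_1$, and $ux_1-x_3$ with $u\in\{-1,1\}$. Then $D$ consists of the two rays through $(\pm1,0,-1)$ and is acute. One of these directions is feasible wherever $x_1\ne0$, and neither is feasible at a boundary point with $x_1=0$. The HRE set is therefore a closed curve, whereas Theorem 3.2 with $n=3$ allows only contractible components.

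### 3.3. Realization under Acuteness

Our constructions rest on a pruning theorem. Under a condition that confines the lower bound set to one vertex, a change of the feasible set can retain any polyhedral part of the HRE set containing that vertex and remove the rest.

**Theorem 3.4.** *Let $D$ be acute, and let $X_0$ be an $n$-dimensional polytope with a vertex $v$ such that*

$$v\text{ is the unique maximizer of }a\cdot x\text{ over }X_0\text{ for every }a\in D^+\setminus\{0\}. \tag{3.3}$$

*Let $K$ be a compact polyhedron with $v\in K\subseteq H(X_0,D)$. Then there is a polytope $X$ such that $H(X,D)$ is homeomorphic to $K$ and $H(X,\operatorname{conv}D)$ is a single point.*

*Proof.* Condition (3.3) implies $D\ne\{0\}$, so $K\subseteq\partial X_0$.

**Step 1: Making $K$ a union of faces.** Put the origin in the interior of $X_0$, and let $\gamma$ be the gauge of $X_0$. Choose finitely many hyperplanes $b_j^\perp$ such that the cone spanned by the rays through $K$ is a union of cones of their arrangement. Put

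$$h(x)=\sum_j|b_j\cdot x|,\qquad X_1=\{x:\gamma(x)+\delta h(x)\le1\}.$$

Radial projection maps $K$ homeomorphically onto a union $K_1$ of faces of $X_1$.

For $x\in K$ and unit vectors $d\in D$, the directional derivative $\gamma'(x;d)$ is positive. Only finitely many functions $\gamma'(x;\cdot)$ occur, so there is a uniform positive lower bound. The derivatives of $h$ are bounded, and both derivatives are unchanged by positive scaling of $x$. Hence $K_1\subseteq H(X_1,D)$ for small $\delta>0$.

Condition (3.3) says that the unit vectors of $D^+$ lie in the interior of the cone generated by $\partial\gamma(v)$. For small $\delta$ this remains true of the cone generated by $\partial\gamma(v)+\delta\,\partial h(v)$. We may therefore assume from now on that $K$ is a union of faces of $X_0$.

**Step 2: Rounding the other faces.** For each face $G\not\subseteq K$ of $X_0$, including $X_0$ itself, choose a relative interior point $x_G$. By (3.3) and compactness, there is $\beta>0$ such that

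$$S=\Big\{a:\|a\|=1,\ \max_G a\cdot x_G\ge a\cdot v-\beta\Big\}$$

is disjoint from $D^+$. The open sets $\{a:a\cdot d<0\}$, $d\in D$, thus cover the compact set $S$. Let $\omega$ be a Lebesgue number of this cover.

Choose a polytope $Z$ in the unit ball, with $0$ in its interior, such that the unit vectors of each of its normal cones form a set of diameter less than $\omega$. A scaled zonotope of a sufficiently fine hyperplane arrangement will do. For $0<\varepsilon<\beta$, put

$$X=\operatorname{conv}\Big(X_0\cup\bigcup_G(x_G+\varepsilon Z)\Big).$$

*No point outside $K$ is HRE.* A point of $X_0\setminus K$ lies in the relative interior of some $G\not\subseteq K$. Since $x_G$ is interior to $X$, so is that point. Interior points are not HRE, so it remains to consider $x\in\partial X\setminus X_0$.

Such an $x$ is a convex combination giving positive weight to some $x_G+\varepsilon z$ with $z\in Z$. Every unit outer normal $a$ to $X$ at $x$ is also normal at that point. Hence $a$ is normal to $Z$ at $z$, and $a\cdot x_G+\varepsilon\ge a\cdot v$. The unit normals at $x$ thus form a subset of $S$ of diameter less than $\omega$. Some $d\in D$ has $a\cdot d<0$ for all of them, and this $d$ is feasible at $x$.

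*Every point of $K$ is HRE when $\varepsilon$ is small.* Let $F\subseteq K$ be a face of $X_0$. For each unit vector $d\in D$, the normal cone of $F$ contains some $a$ with $a\cdot d>0$. We may take $a$ in the relative interior of that cone, so that its set of maximizers over $X_0$ is exactly $F$. By compactness, finitely many such vectors $a$ serve all $d$. No $x_G$ lies in $F$, so for small $\varepsilon$ these vectors remain outer normals to $X$ along $F$. Thus $F\subseteq H(X,D)$.

We have shown that $H(X,D)=K$. Finally, by separation, every point of $H(X,\operatorname{conv}D)$ maximizes some unit vector $a\in D^+$ over $X$. Since $a\notin S$ and $\varepsilon<\beta$, that point is $v$. □

We can now prove the converse of Theorem 3.2.

**Theorem 3.5.** *For $n\ge3$ and a topological space $T$, the following are equivalent.*

*(i) $T$ is homotopy equivalent to the HRE set of a UMOLP with $n$ variables, positive costs, and an acute cone of improving directions.*

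*(ii) $T$ is homotopy equivalent to a nonempty compact polyhedron of dimension at most $n-3$ in $\mathbb{R}^{n-1}$.*

*In (i), the lower bound set may be required to be a single point.*

*Proof.* Theorem 3.2 shows that (i) implies (ii). Assume (ii). Lemma 2.3 gives a simplicial polytope $Q\subset\mathbb{R}^{n-1}$ and $K'\simeq T$ with $0\in K'\subseteq\Omega(Q)$. Put

$$f(s)=\max_{g\in Q}g\cdot s,\qquad X_0=\{(s,y):f(s)\le y\le1\},\qquad K=\{(s,f(s)):s\in K'\}.$$

After scaling $K'$, we have $K\subseteq X_0$. As before, directions $d=(\tau,\eta)$ correspond to affine functions $\ell_d(g)=g\cdot\tau-\eta$. The direction $d^0=(0,-1)$ corresponds to the constant $1$.

For a vertex $q$ of $Q$, let $O_q$ be the set of $d$ such that $\ell_d$ is positive at $0$ and at every vertex of $Q$ other than $q$. This is an open convex cone containing $d^0$.

We claim that every $g\in\partial Q$ has $\ell_d(g)<0$ for some $d$ in some $O_q$. Let $\sigma$ be the face with $g$ in its relative interior, and let $q$ be a vertex of $\sigma$. Since $\sigma$ is a simplex, some affine function is negative at $g$ and positive at the vertices of $\sigma$ other than $q$. Adding a large multiple of an affine function that vanishes on $\sigma$ and is positive on $Q\setminus\sigma$ proves the claim.

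By compactness, there are $d^j\in O_{q_j}$, $j=1,\dots,r$, with $\min_j\ell_{d^j}<0$ throughout $\partial Q$. Let $D_j$ be the polyhedral cone generated by $d^j$ and a cube centered at $d^0$, small enough that $D_j\setminus\{0\}\subseteq O_{q_j}$. Put $D=\bigcup_jD_j$.

This cone comes from a UMOLP. Write $D_j=\{d:c\cdot d\le0\text{ for all }c\in A_j\}$ with $A_j$ a finite set of nonzero vectors. For each tuple $(c^1,\dots,c^r)\in A_1\times\dots\times A_r$, introduce one objective with cost set $\{c^1,\dots,c^r\}$. By distributivity, the cone (1.2) is $D$. Moreover, $d^0$ is a common improving direction because it is interior to every $D_j$.

We check the hypotheses of Theorem 3.4 with $v=0$.

- The linear function $d\mapsto\ell_d(0)$ is positive on $D\setminus\{0\}$, so $D$ is acute.
- At each point of $K$, the vector $(g,-1)$ is an outer normal to $X_0$ for two distinct vertices $g$ of $Q$. For $0\ne d\in D$, the function $\ell_d$ is positive at one of them. Hence $K\subseteq H(X_0,D)$.
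- Since $d^0$ is interior to $D$, any nonzero $a\in D^+$ is a positive multiple of some $(g,-1)$. All $\ell_{d^j}$ are then nonnegative on $[0,g]$, so this segment misses $\partial Q$. Thus $g$ is interior to $Q$, which gives (3.3).

Theorem 3.4 now provides the feasible set, and a change of basis makes all costs positive. □

In this construction the number of objectives depends on $T$. We finish by fixing that number and dropping the assumption on the costs. Let

$$W_p=\{x\in\mathbb{R}^p:\ x\geqq0\text{ and at least two coordinates of }x\text{ vanish}\}.$$

**Theorem 3.6.** *Let $p\ge3$, and consider UMOLPs with $p$ objectives and an acute cone of improving directions.*

*(i) The HRE set of each of them is homotopy equivalent to a nonempty compact polyhedron of dimension at most $p-3$ in $\mathbb{R}^{p-1}$.*

*(ii) Every nonempty compact polyhedron in $\mathbb{R}^{p-2}$ is homeomorphic to the HRE set of one of them with $p$ variables and two scenarios.*

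*(iii) Every compact polyhedron $K$ with $0\in K\subset W_p$ is homeomorphic to the HRE set of one of them with $p$ variables.*

*In (ii) and (iii), the lower bound set can be taken to be a single point.*

*Proof.* (i) We have $n\le p$, and the HRE set is nonempty, by Proposition 2.4.

Suppose that $n=p$ and that there is no common improving direction. By Gordan's theorem, $0\in\operatorname{conv}\bigcup_k\mathcal C_k$. Hence there are linearly dependent vectors $\bar c_k\in\operatorname{conv}\mathcal C_k$, $k=1,\dots,n$. Some $d\ne0$ is orthogonal to all of them, and then $\pm d\in D$ by (1.2). This contradicts acuteness. So Theorem 3.2 applies when $n=p$.

Now let $n<p$. If the HRE set is $X$, it is contractible. Otherwise some nonzero $d\in D$ is parallel to $X$. This direction is feasible in the relative interior of $X$ and of some facet of $X$. The HRE set is then a proper subcomplex of the relative boundary. It is a point if $\dim X=1$, and Lemma 2.2(i) applies if $2\le\dim X\le p-1$.

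For (ii) and (iii), we apply Theorem 3.4 to $X_0=\{x\in\mathbb{R}^p:x\geqq0,\ \mathbf1\cdot x\le1\}$ with $v=0$. Condition (3.3) then says that every nonzero vector of $D^+$ has all entries negative.

(ii) The hyperplane $V=(1,1,-2,0,\dots,0)^\perp$ contains $\mathbf1$. Choose a basis $c_1,\dots,c_{p-1}$ of $V$ with average $\mathbf1$ and with each vector within $\delta$ of $\mathbf1$. These are the certain objectives. The last objective has the two possible cost vectors

$$c=(2,1,0,\dots,0)-\mathbf1,\qquad c'=(1,2,0,\dots,0)-\mathbf1.$$

Let $\Gamma$ and $\Gamma'$ be the simplicial cones generated by the rows of the two cost matrices. They share a facet in $V$ and lie on the same side of it. Their interiors therefore meet, and a common interior vector is negative on $D\setminus\{0\}$. So $D$ is acute.

By Farkas' lemma, $D^+=-(\Gamma\cap\Gamma')$. As $\delta\to0$, the two cones tend to the pointed cones generated by $\{\mathbf1,c\}$ and $\{\mathbf1,c'\}$, which meet only in the ray through $\mathbf1$. Hence (3.3) holds for small $\delta$.

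The vectors $c+\mathbf1$ and $c'+\mathbf1$ are combinations of the respective rows with positive weights. Both are minimized on the face $x_1=x_2=0$ of $X_0$, so this face is HRE. Any nonempty compact polyhedron in $\mathbb{R}^{p-2}$ has an affine copy in this face with a vertex of its convex hull at $0$. Apply Theorem 3.4 to that copy.

(iii) Put $\kappa=p-\tfrac12$. Let $\mathcal C_k=\{c_{ki}:i\ne k\}$, where

$$c_{ki}\cdot d=d_k+\frac{d_i-d_k}{\kappa}+2\sum_{j\ne i}(d_j-d_k).$$

Let $0\ne d\in D$, and let $d_k$ be a smallest coordinate. For some $i\ne k$ we have $c_{ki}\cdot d\le0$, which forces $d_k<0$. Scale so that $d_k=-1$, and put $y=d+\mathbf1\geqq0$. Then

$$y_i/\kappa+2\sum_{j\ne i}y_j\le1.$$

It follows that $\mathbf1\cdot d\le\kappa-p<0$, so $D$ is acute. It also follows that $d_j<0$ for all $j\ne i$, so $W_p\cap X_0\subseteq H(X_0,D)$.

Next put $d^i=\kappa e_i-\mathbf1$. For $k\ne i$,

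$$c_{ki}\cdot d^i=0,\qquad c_{ik}\cdot d^i=\kappa-2-2(p-2)\kappa<0.$$

Hence $d^i\in D$. Moreover,

$$-\kappa e_j=d^j+2\sum_{i\ne j}d^i\qquad(j=1,\dots,p).$$

So the $d^i$ form a basis, and every nonzero $a\in D^+$ has $a_j<0$ for all $j$. This is (3.3). Scale $K$ into $X_0$ and apply Theorem 3.4. □

**Corollary 3.7.** *For $k\ge1$, the least number of objectives for which an HRE set can be homotopy equivalent to the sphere $S^k$ is $k+2$. Under acuteness it is $k+3$. Two scenarios suffice in both cases.*

*Proof.* A compact polyhedron with nonzero $k$-th homology has dimension at least $k$ and does not lie in $\mathbb{R}^k$. The sphere $S^k$ is homeomorphic to a compact polyhedron in $\mathbb{R}^{k+1}$. Apply Theorems 3.1 and 3.6. □

The obstruction in Theorem 3.6(i) is stronger than the vanishing of homology.

**Example 3.8.** The exterior of a trefoil knot is homeomorphic to a compact polyhedron in $\mathbb{R}^3$ and has the homology of a circle. By Theorem 3.1, it occurs as an HRE set with four objectives. Its fundamental group is not free, so by Theorem 3.6(i) it cannot occur with four objectives and an acute cone, even up to homotopy. A circle can, by Theorem 3.6(ii).

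On the other hand, $\mathbb{R}^{p-1}$ cannot be replaced by $\mathbb{R}^{p-2}$ in Theorem 3.6(i).

**Example 3.9.** The five triangles $\operatorname{conv}\{e_i,e_{i+1},e_{i+2}\}\subset\mathbb{R}^5$, with indices modulo $5$, form a Möbius band. Joining its boundary to the origin gives a real projective plane in $W_5$. By Theorem 3.6(iii), it occurs as an HRE set with five objectives and an acute cone. Its first homology has torsion, so by Alexander duality it is not homotopy equivalent to a compact polyhedron in $\mathbb{R}^3$.

## 4. Conclusion

For bounded feasible sets and finite objective-wise uncertainty, we have classified the homotopy types of HRE sets in two settings: a fixed number of objectives, and a fixed number $n\ge3$ of variables with positive costs and an acute cone. In these settings, any homotopy-invariant property shared by all HRE sets must follow from Theorem 3.1(i) or Theorem 3.2, respectively. The lower bound set of Dranichak & Wiecek (2019) is always collapsible, and it can be a single point while the HRE set has any of the types in Theorem 3.5.

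For acute problems with a fixed number $p\ge3$ of objectives, we have found the sharp dimension bound. This gives a full classification when $p=3$ (nonempty finite sets) and when $p=4$ (nonempty finite graphs, each of which is homotopy equivalent to a planar one). For $p\ge5$ we have not proved a full classification. By Theorem 3.6, one would follow if every nonempty compact polyhedron of dimension at most $p-3$ in $\mathbb{R}^{p-1}$ were homotopy equivalent to a compact polyhedron in $W_p$ containing the origin.

## References

Bitran, G. (1980). Linear multiple objective problems with interval coefficients. *Management Science*, *26*, 694–706.

Dranichak, G., & Wiecek, M. (2019). On highly robust efficient solutions to uncertain multiobjective linear programs. *European Journal of Operational Research*, *273*, 20–30.

Goberna, M., Jeyakumar, V., Li, G., & Vicente-Pérez, J. (2015). Robust solutions to multi-objective linear programs with uncertain data. *European Journal of Operational Research*, *242*, 730–743.

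Hladík, M. (2012). Complexity of necessary efficiency in interval linear programming and multiobjective linear programming. *Optimization Letters*, *6*, 893–899.

Hladík, M. (2017). On relation of possibly efficiency and robust counterparts in interval multiobjective linear programming. In A. Sforza & C. Sterle (Eds.), *Optimization and Decision Science: Methodologies and Applications* (pp. 335–343). Springer.

Ide, J., & Schöbel, A. (2016). Robustness for uncertain multi-objective optimization: A survey and analysis of different concepts. *OR Spectrum*, *38*, 235–271.

Luc, D. (1985). Structure of the efficient point set. *Proceedings of the American Mathematical Society*, *95*, 433–440.

Peleg, B. (1972). Topological properties of the efficient point set. *Proceedings of the American Mathematical Society*, *35*, 531–536.

Rahimi, M., & Soleimani-damaneh, M. (2025). Characterization of highly robust solutions in multi-objective programming in Banach spaces. arXiv:2501.06640.

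Rourke, C., & Sanderson, B. (1972). *Introduction to Piecewise-Linear Topology*. Springer.

Smale, S. (1957). A Vietoris mapping theorem for homotopy. *Proceedings of the American Mathematical Society*, *8*, 604–610.

Yu, P. (1974). Cone convexity, cone extreme points, and nondominated solutions in decision problems with multiobjectives. *Journal of Optimization Theory and Applications*, *14*, 319–377.

Ziegler, G. (1995). *Lectures on Polytopes*. Springer.
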